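\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\PP}{\mathop{\mathbb{P}}}
\newcommand{\FS}{\mathcal{F}_S}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\DeclareMathOperator{\rank}{rank}

\title{Sharp stabilizer fidelity bounds for states of Toffoli depth one\\ via a quartic uncertainty relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For states prepared by Clifford gates and one layer of Toffoli gates, we prove that the stabilizer fidelity $\FS$ and the Bell difference sampling statistic $\gamma$ satisfy $\gamma\le\FS\le\gamma^{1/5}$. Both exponents are optimal for these states. The lower bound uses no additive combinatorics. It comes from an uncertainty relation in which the independence number takes the place of the Lov\'asz theta function. For the same states, this relation shows that the Pauli operators with expectation at least $\epsilon$ in absolute value have fractional chromatic number at most $\epsilon^{-4}$. If the layer may also contain $T$ and controlled-$S$ gates, we obtain $\FS\ge\gamma^2/\sqrt2$. We do not prove these bounds for arbitrary states.
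\end{abstract}

\section{Introduction}

Tolerant stabilizer testing asks us to decide, from copies of an $n$-qubit state $\ket\psi$, whether its stabilizer fidelity
\[
\FS(\psi)=\max_{\ket S\in\mathrm{STAB}_n}|\langle S|\psi\rangle|^2
\]
is at least $\epsilon_1$ or at most $\epsilon_2$. The standard tool is Bell difference sampling \cite{GNW}, which estimates
\[
\gamma=\gamma(\psi)=2^{-n}\sum_{x\in\F_2^{2n}}\ev{\psi}{W_x}^6,
\]
where the $W_x$ are the Hermitian Pauli operators. Grewal, Iyer, Kretschmer \& Liang showed that $\FS\le\gamma^{1/6}$ \cite{GIKL23} and gave a tolerant tester for large $\epsilon_1$ \cite{GIKL24}. Building on Arunachalam \& Dutt \cite{AD}, Bao, van Dordrecht \& Helsen \cite{BvDH} proved the converse $\FS\ge C\gamma^{112}$, which gives a tester whenever $\epsilon_2\le C'\epsilon_1^{672}$. Polynomial bounds were also obtained in \cite{ABD,MT}.

The proof in \cite{BvDH} first uses the polynomial Freiman--Ruzsa theorem \cite{GGMT} to find a subspace of Pauli operators with large expectations. It then shows that this subspace is nearly commutative by means of the uncertainty relation
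\begin{equation}\label{eq:theta}
\sum_{x\in A}\ev{\psi}{W_x}^2\le\vartheta(\Gamma_A),
\end{equation}
where $\Gamma_A$ is the anticommutation graph of $A$ and $\vartheta$ is the Lov\'asz theta function (see also \cite{HO,dGHG}). That paper leaves open what the true polynomial degree is, and whether additive combinatorics can be avoided.

In this paper we answer both questions for states of \emph{Toffoli depth one}. These are the states $C_2UC_1\ket{0^n}$, where $C_1,C_2$ are Clifford unitaries and $U$ is a layer of Toffoli gates on disjoint qubits. The number of gates is not restricted. Up to ancillas, the class contains all hypergraph states with edges of size at most three.

\begin{theorem}\label{thm:main}
Every state $\ket\psi$ of Toffoli depth one satisfies
\[
\gamma\le\FS(\psi)\le\gamma^{1/5}.
\]
Neither exponent can be improved on this class, even at the cost of a constant factor. If $\ket\psi$ is promised to lie in the class and $\epsilon_2\le\epsilon_1^5/2$, then $O(\epsilon_1^{-10})$ rounds of Bell difference sampling distinguish $\FS(\psi)\ge\epsilon_1$ from $\FS(\psi)\le\epsilon_2$ with probability greater than $2/3$.
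\end{theorem}

A large value of $\vartheta(\Gamma_A)$ does not by itself give a large commuting subset of $A$, which is why \eqref{eq:theta} is applied to a subspace in \cite{BvDH}. We instead prove a relation that gives commuting subsets directly, for every $A$.

\begin{theorem}[Quartic uncertainty relation]\label{thm:unc}
Let $\ket\psi$ have Toffoli depth one. There is a random Lagrangian subspace $L\subseteq\F_2^{2n}$ such that
\begin{equation}\label{eq:cover}
\PP[x\in L]\ge\ev{\psi}{W_x}^4\qquad\text{for all }x\in\F_2^{2n}.
\end{equation}
Consequently, writing $\alpha$ for the independence number, every $A\subseteq\F_2^{2n}$ satisfies
\begin{equation}\label{eq:alpha}
\sum_{x\in A}\ev{\psi}{W_x}^4\le\alpha(\Gamma_A),
\end{equation}
and the anticommutation graph of $\{x:|\ev{\psi}{W_x}|\ge\epsilon\}$ has fractional chromatic number at most $\epsilon^{-4}$.
\end{theorem}

King, Gosset, Kothari \& Babbush \cite{KGKB} conjectured that this fractional chromatic number is $O(\epsilon^{-2})$ for all states. That holds for product states \cite{Senge}, but Stempin, Llorens \& Huber \cite{SLH} disproved it in general, starting from an example of \cite{XSW}. They ask whether any polynomial bound holds \cite[Question 8]{SLH}. Theorem~\ref{thm:unc} answers this positively at Toffoli depth one.

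The same argument gives exact stabilizer decompositions. This part extends to layers containing $T$ gates, with a larger exponent.

\begin{theorem}\label{thm:rank}
A state of Toffoli depth one is an equal superposition of at most $1/\gamma$ orthogonal stabilizer states. If the layer may also contain $T$ and controlled-$S$ gates, then at most $\sqrt2/\gamma^2$ such states suffice, and $\gamma^2/\sqrt2\le\FS(\psi)\le\gamma^{1/5}$.
\end{theorem}

These results fall short of the general problem. If \eqref{eq:cover} held for every pure state, then $\FS\ge\gamma$ and the coloring bound would follow for every pure state. Our proof uses the algebraic structure of a single non-Clifford layer, and we have not been able to remove that assumption.

\medskip
\noindent\textbf{Remark:} The states above are Clifford equivalent to cubic phase states, so the closest earlier work concerns trilinear forms. Haramaty \& Shpilka \cite{HS} described the cubic polynomials with large $U^3$ norm. Linear bounds on the slice rank of a trilinear form in terms of its analytic rank were proved in \cite{AKZ,CM,Lampert}. Such bounds already give \emph{some} polynomial relation between $\FS$ and $\gamma$ for cubic phases without the Freiman--Ruzsa theorem. What is new here is the sharp exponents and the pointwise statement \eqref{eq:cover}. Passing to the kernel of a slice is a standard step in that literature, and the orthogonality of kernels in a pencil of symmetric forms, used in Lemma~\ref{lem:pair}, is classical. Our contribution is to combine the two into a submartingale.

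\section{Preliminaries}

We collect the facts we need on graphs, stabilizer states and cubic phases. All logarithms are in base two, and $e(t)=e^{2\pi it}$.

\subsection{Weyl operators and anticommutation graphs}

For $x=(a,b)\in\F_2^n\times\F_2^n$, the Weyl operator $W_x$ is $X^aZ^b$ times a phase that makes it Hermitian. A subspace $L\subseteq\F_2^{2n}$ is \emph{Lagrangian} if it has dimension $n$ and its Weyl operators commute. Each stabilizer state $\ket S$ has a Lagrangian $L$ such that $\ev{S}{W_x}$ is $\pm1$ for $x\in L$ and $0$ otherwise.

The graph $\Gamma_A$ has vertex set $A\subseteq\F_2^{2n}$, with an edge for each anticommuting pair. Thus $L\cap A$ is an independent set for every Lagrangian $L$. The \emph{fractional chromatic number} of a graph is the least total weight of a nonnegative weighting of its independent sets that covers each vertex with weight at least one.

\subsection{Bell difference sampling}

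\begin{fact}[\cite{GNW,GIKL24}]\label{fact:bell}
One round of the Bell difference sampling test uses six copies of $\ket\psi$ and accepts with probability $(1+\gamma)/2$. Moreover, every Lagrangian $L$ satisfies
\[
\FS(\psi)\ge2^{-n}\sum_{x\in L}\ev{\psi}{W_x}^2.
\]
\end{fact}

Both $\gamma$ and $\FS$ are unchanged by Clifford unitaries and by appending qubits in the state $\ket0$. From its definition, $\gamma$ is multiplicative under tensor products, and the term $x=0$ gives $\gamma\ge2^{-n}$.

\subsection{Cubic phase states}

Let $V=\F_2^k$. For $f:V\to\mathbb{R}/\mathbb{Z}$ put $D_af(v)=f(v+a)-f(v)$ and
\[
\ket f=2^{-k/2}\sum_{v\in V}e(f(v))\ket v.
\]
Following \cite{TZ}, we call $f$ \emph{quadratic} if all its threefold derivatives vanish and \emph{cubic} if all its fourfold derivatives vanish. We call it \emph{Boolean} if it takes values in $\{0,\frac12\}$. The gates $T$, controlled-$S$ and CCZ have the cubic phases $v_1/8$, $v_1v_2/4$ and $v_1v_2v_3/2$.

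\begin{fact}[\cite{DDM}, in the terminology of \cite{TZ}]\label{fact:stab}
The stabilizer states are exactly the states $|H|^{-1/2}\sum_{v\in u+H}e(q(v))\ket v$, where $H$ is a subspace and $q$ is quadratic on $u+H$. A diagonal unitary with a quadratic phase is Clifford.
\end{fact}

\begin{lemma}\label{lem:normal}
Let $\ket\psi=C_2UC_1\ket{0^n}$, where $C_1,C_2$ are Clifford and $U$ is a layer of Toffoli, $T$ and controlled-$S$ gates on disjoint qubits. Then $\ket\psi=C(\ket f\otimes\ket{0^{n-k}})$ for a Clifford $C$ and a cubic $f$. If $U$ contains only Toffoli gates, then $f$ can be taken Boolean. Conversely, for Boolean cubic $f$, the state $\ket f\otimes\ket{0^m}$ has Toffoli depth one when $m$ is large enough.
\end{lemma}

\begin{proof}
A Toffoli gate is a CCZ gate conjugated by a Hadamard gate. Absorbing these Hadamard gates into $C_1$ and $C_2$ makes $U$ diagonal with a cubic phase, which is Boolean if only Toffoli gates occur. Write $C_1\ket{0^n}$ as in Fact~\ref{fact:stab}. After applying $U$, move $u+H$ to $\F_2^k\times\{0\}$ by an affine permutation and remove $q$ by a diagonal unitary. Both operations are Clifford.

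For the converse, copy the variables of each cubic monomial into fresh ancillas using CNOT gates, apply all CCZ gates in parallel, and undo the copying. Monomials of lower degree are Clifford gates.
\end{proof}

The identity $D_{a+b}=D_a+D_b+D_aD_b$ shows that, for cubic $f$,
\[
D_aD_bD_cf=\tfrac12\tau(a,b,c)
\]
for a symmetric trilinear form $\tau:V^3\to\F_2$. It also gives $D_aD_a=-2D_a$. Hence $D_aD_aD_bf=-2D_aD_bf=D_aD_bD_bf$, so
\begin{equation}\label{eq:sigma}
\sigma(a,b):=\tau(a,a,b)=\tau(a,b,b)
\end{equation}
is a symmetric bilinear form. We call $\tau$ \emph{alternating} if $\sigma=0$. This is the case when $f$ is Boolean.

\medskip
\noindent\textbf{Notation:} We write $\tau_a$ for the bilinear form $\tau(a,\cdot,\cdot)$. For a subspace $U\subseteq V$, let $r_U(a)$ be the rank of $\tau_a$ on $U\times U$, and let $t_U(a)$ be its rank on $U\times V$. We abbreviate $r(a)=r_V(a)=t_V(a)$. The kernel
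\[
K_U(a)=\{v\in U:\tau(a,v,w)=0\text{ for all }w\in U\}
\]
has codimension $r_U(a)$ in $U$. For $a,y\in U$, symmetry gives $a\in K_U(y)$ if and only if $y\in K_U(a)$.

The Pauli expectations of $\ket f$ are given by a standard Gauss sum calculation.

\begin{lemma}\label{lem:spec}
Let $f$ be cubic and $a\in V$. Then $\ev{f}{W_{(a,b)}}^2$ equals $2^{-r(a)}$ for exactly $2^{r(a)}$ values of $b$, and vanishes for the others. In particular,
\[
\gamma(f)=\E_{a\in V}4^{-r(a)}.
\]
\end{lemma}

\begin{proof}
Put $g(v)=D_af(v)+\frac12b\cdot v$, so that $|\ev{f}{W_{(a,b)}}|=|\E_ve(g(v))|$. For all $h,u,v$ we have
\begin{equation}\label{eq:g}
D_hg(u+v)=D_hg(u)+\tfrac12\tau(a,h,v).
\end{equation}
Therefore
\[
\Big|\E_ve(g(v))\Big|^2=\E_he(D_hg(0))\E_v(-1)^{\tau(a,h,v)}=2^{-r(a)}\E_{h\in K_V(a)}e(D_hg(0)).
\]
The map $h\mapsto D_hg(0)$ is additive on $K_V(a)$, so the last average is $0$ or $1$. By Parseval's identity the left side sums to one over $b$, which determines the number of nonzero terms.
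\end{proof}

\section{A quartic uncertainty relation}

In this section we prove Theorem~\ref{thm:unc}. If $\tau$ vanishes on a subspace $Y$, then $f$ is quadratic on every coset of $Y$, and measuring the coset turns $\ket f$ into a stabilizer state. We need a random such $Y$ that is likely to contain any given vector of small rank. We obtain it by repeatedly taking the kernel of a random slice:
\begin{equation}\label{eq:process}
U_0=V,\qquad U_{j+1}=K_{U_j}(y_j),\quad\text{with $y_j$ uniform in $U_j$}.
\end{equation}
If $\tau$ vanishes on $U_j$, the sequence is constant from then on. Otherwise the vectors $y$ with $K_{U_j}(y)=U_j$ form a proper subspace of $U_j$, so the dimension drops with probability at least $1/2$. Thus, after at most $2k$ steps in expectation, the sequence reaches a subspace $Y$ on which $\tau$ vanishes.

The key observation compares the two choices $y$ and $y+a$.

\begin{lemma}\label{lem:pair}
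Let $a,y\in U$, and put $K=K_U(y)$ and $K'=K_U(y+a)$. Then
\[
t_K(a)+r_{K'}(a)\le t_U(a)\qquad\text{and}\qquad t_{K'}(a)+r_K(a)\le t_U(a).
\]
\end{lemma}

\begin{proof}
For $v\in K$ and $w\in K'$,
\[
\tau(a,v,w)=\tau(y,v,w)+\tau(y+a,w,v)=0.
\]
Choose a complement $N$ in $K'$ to the kernel of $\tau_a|_{K'\times K'}$. Then $\dim N=r_{K'}(a)$, and $\tau_a$ is nondegenerate on $N$.

Consider the linear map $\Theta:U\to V^*$ given by $\Theta(v)=\tau(a,v,\cdot)$. Every functional in $\Theta(K)$ vanishes on $N$, whereas $\Theta(v)$ does not vanish on $N$ for any nonzero $v\in N$. Hence $\dim\Theta(U)\ge\dim\Theta(K)+\dim N$, which is the first inequality. Exchanging $y$ and $y+a$ gives the second.
\end{proof}

\begin{proposition}\label{prop:random}
If $\tau$ is alternating, then for every $a\in V$ the subspace $Y$ produced by \eqref{eq:process} satisfies
\[
\PP[a\in Y]\ge\E\big[\mathbf 1[a\in Y]\,2^{-t_Y(a)}\big]\ge4^{-r(a)}.
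\]
\end{proposition}

\begin{proof}
Fix $a$ and define
\[
M(U)=\mathbf 1[a\in U]\,2^{-r_U(a)-t_U(a)}.
\]
We claim that $\E_{y\in U}M(K_U(y))\ge M(U)$ for every subspace $U$. We may assume $a\in U$. Since $a\in K_U(y)$ exactly when $y\in K_U(a)$,
\begin{equation}\label{eq:step}
\E_{y\in U}M(K_U(y))=2^{-r_U(a)}\E_{y\in K_U(a)}M(K_U(y)).
\end{equation}
Because $\tau$ is alternating, $a\in K_U(a)$. So $y\mapsto y+a$ permutes $K_U(a)$. For $y\in K_U(a)$, both $K=K_U(y)$ and $K'=K_U(y+a)$ therefore contain $a$, and adding the two inequalities of Lemma~\ref{lem:pair} gives
\[
\frac{M(K)+M(K')}{2}\ge\sqrt{M(K)M(K')}\ge2^{-t_U(a)}.
\]
Averaging over $y\in K_U(a)$ and substituting into \eqref{eq:step} proves the claim.

It follows that $\E M(U_j)\ge M(V)=4^{-r(a)}$ for all $j$. By bounded convergence, $\E M(Y)\ge4^{-r(a)}$. Finally, $r_Y(a)=0$ whenever $a\in Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
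Clifford unitaries permute the Weyl operators up to sign and map Lagrangians to Lagrangians. Qubits in the state $\ket0$ are handled by adjoining their $Z$ operators to $L$. By Lemma~\ref{lem:normal}, it therefore suffices to prove \eqref{eq:cover} for $\ket\psi=\ket f$ with $f$ Boolean and cubic.

Draw $Y$ from \eqref{eq:process}, and independently draw $u$ uniformly from $V$. By Fact~\ref{fact:stab},
\begin{equation}\label{eq:Su}
\ket{S_u}=|Y|^{-1/2}\sum_{v\in u+Y}e(f(v))\ket v
\end{equation}
is a stabilizer state. We take $L=L_u$ to be its Lagrangian.

Let $x=(a,b)$ have nonzero expectation in $\ket f$, and condition on a value of $Y$ containing $a$. Then $W_x$ preserves the span of the basis vectors in each coset of $Y$, so
\[
\ev{f}{W_x}=\E_u\ev{S_u}{W_x}.
\]
In particular, $x\in L_{u_0}$ for some $u_0$.

With $g$ as in the proof of Lemma~\ref{lem:spec}, we have $x\in L_u$ exactly when $g$ is constant on $u+Y$, that is, when $D_hg(u)=0$ for all $h\in Y$. By \eqref{eq:g}, this holds at $u=u_0+v$ whenever $\tau(a,h,v)=0$ for all $h\in Y$. These $v$ make up a fraction $2^{-t_Y(a)}$ of $V$. Proposition~\ref{prop:random} and Lemma~\ref{lem:spec} now give
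\[
\PP[x\in L]\ge\E\big[\mathbf 1[a\in Y]\,2^{-t_Y(a)}\big]\ge4^{-r(a)}=\ev{f}{W_x}^4.
\]

Summing \eqref{eq:cover} over $A$ bounds the left side of \eqref{eq:alpha} by $\E|L\cap A|\le\alpha(\Gamma_A)$. If all operators in $A$ have expectation at least $\epsilon$ in absolute value, then the distribution of $L\cap A$, multiplied by $\epsilon^{-4}$, is a fractional coloring of $\Gamma_A$.
\end{proof}

\section{Fidelity bounds and a tolerant testing algorithm}

The lower bound in Theorem~\ref{thm:main} will follow at once from the uncertainty relation. We first prove the upper bound.

\begin{lemma}\label{lem:upper}
Every cubic $f$ satisfies $\FS(f)^5\le\gamma(f)$.
\end{lemma}

\begin{proof}
Write a closest stabilizer state as in Fact~\ref{fact:stab}, and let $c$ be the codimension of $H$. On $u+H$, the function $f-q$ is cubic with trilinear form $\tau|_H$. Applying Lemma~\ref{lem:spec} to it with $b=0$, we get
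\[
\FS(f)=2^{-c}\Big|\E_{v\in u+H}e\big((f-q)(v)\big)\Big|^2
=2^{-c}\E_{a\in H}\E_{v\in u+H}e\big(D_a(f-q)(v)\big)
\le2^{-c}\E_{a\in H}2^{-r_H(a)/2}.
\]
In particular, $\FS(f)\le2^{-c}$. Restriction to $H$ lowers the rank of a bilinear form by at most $2c$. Keeping only the terms $a\in H$ in Lemma~\ref{lem:spec} and using Jensen's inequality, we obtain
\[
\gamma(f)\ge2^{-c}\E_{a\in H}4^{-r_H(a)-2c}\ge2^{-5c}\big(2^c\FS(f)\big)^4=2^{-c}\FS(f)^4\ge\FS(f)^5.\qedhere
\]
\end{proof}

The next two results show that both exponents are attained.

\begin{lemma}\label{lem:example}
For each $s\ge1$ there is a Boolean cubic $f$ with $\FS(f)\ge2^{-s}$ and $\gamma(f)\le2^{1-5s}$.
\end{lemma}

\begin{proof}
On $\F_2\times\F_2^{2m}$ let $f_m(z,v)=\frac12z\sum_{i=1}^mv_{2i-1}v_{2i}$. It vanishes on the hyperplane $z=0$, so $\FS(f_m)\ge1/2$. Its trilinear form is
\[
z\,\omega(v',v'')+z'\,\omega(v,v'')+z''\,\omega(v,v'),
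\]
where $\omega$ is a nondegenerate alternating form. Hence $r(0,v)=2$ for $v\ne0$, and $r(1,v)\ge2m$. Lemma~\ref{lem:spec} gives $\gamma(f_m)\le2^{-5}+4^{-m}$. Take $\ket f=\ket{f_m}^{\otimes s}$ with $m$ large.
\end{proof}

\begin{proposition}\label{prop:flat}
For all large $n$ there is a Boolean cubic $f$ on $\F_2^n$ with $\FS(f)\le2^{-n+O(n/\sqrt{\log n})}$.
\end{proposition}

We prove this in Appendix~\ref{app:flat}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Average the inequality of Fact~\ref{fact:bell} over the Lagrangian of Theorem~\ref{thm:unc}:
\[
\FS(\psi)\ge2^{-n}\sum_x\PP[x\in L]\,\ev{\psi}{W_x}^2\ge2^{-n}\sum_x\ev{\psi}{W_x}^6=\gamma.
\]
The upper bound follows from Lemmas~\ref{lem:normal} and~\ref{lem:upper}.

After appending ancillas, the states of Lemma~\ref{lem:example} and Proposition~\ref{prop:flat} have Toffoli depth one. The first family has $\FS/\gamma^\theta\to\infty$ for every $\theta>1/5$. Since $\gamma\ge2^{-n}$, the second has $\FS/\gamma^\theta\to0$ for every $\theta<1$.

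For the tester, run $m=\lceil64\epsilon_1^{-10}\rceil$ rounds. Record $+1$ for each acceptance and $-1$ for each rejection, and let $\bar\gamma$ be the mean. Report large fidelity exactly when $\bar\gamma\ge\frac34\epsilon_1^5$. If $\FS(\psi)\ge\epsilon_1$ then $\gamma\ge\epsilon_1^5$, and if $\FS(\psi)\le\epsilon_2$ then $\gamma\le\epsilon_1^5/2$. An error therefore requires $|\bar\gamma-\gamma|\ge\epsilon_1^5/4$. By Hoeffding's inequality, this has probability at most $2\exp(-m\epsilon_1^{10}/32)\le2e^{-2}<1/3$.
\end{proof}

The degree $5$ in the gap is optimal among tests that compare $\gamma$ with a threshold. Indeed, for $n=5s-1$, the state of Proposition~\ref{prop:flat} has fidelity at most $2^{-(5-o(1))s}$, yet its value of $\gamma$ is at least that of the state in Lemma~\ref{lem:example}.

\appendix

\section{Stabilizer decompositions and layers with $T$ gates}

When $T$ or controlled-$S$ gates are present, the form $\sigma$ in \eqref{eq:sigma} may be nonzero, and then $y\mapsto y+a$ need not preserve $K_U(a)$. We deal with this by first restricting to a subspace on which $\sigma$ vanishes. The next lemma bounds the cost.

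\begin{lemma}\label{lem:sigma}
Every cubic $f$ satisfies $\rank\sigma\le2\log(1/\gamma)$.
\end{lemma}

\begin{proof}
Put $\lambda=\log(1/\gamma)$. Choose $a\in V$ with probability $4^{-r(a)}/(2^k\gamma)$, and then choose $y$ uniformly from $K_V(a)$. Let $\rho=\E r(a)$. The Shannon entropy of the pair is
\[
\mathsf H(a,y)=(k-\lambda+2\rho)+(k-\rho)=2k-\lambda+\rho.
\]
Since $a\in K_V(y)$, we also have $\mathsf H(a,y)\le2k-\E r(y)$. Thus $\E r(y)\le\lambda-\rho$.

Now put $z=a+y$. Then $\tau(z,a,\cdot)=\tau(a,a,\cdot)=\sigma(a,\cdot)$, so $a$ lies in the kernel of $\tau_z+\sigma$. As $\mathsf H(a,z)=\mathsf H(a,y)$, the same reasoning gives $\E\rank(\tau_z+\sigma)\le\lambda-\rho$.

Finally, $\sigma=\tau_a+\tau_y+(\tau_z+\sigma)$. Taking ranks and expectations gives $\rank\sigma\le\rho+2(\lambda-\rho)\le2\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Lemma~\ref{lem:normal} we may take $\ket\psi=\ket f$. If $\tau$ vanishes on a subspace $Y$ of index $R$ in $V$, then $\ket f$ is the equal superposition of the $R$ orthogonal stabilizer states \eqref{eq:Su}. In particular, $\FS(f)\ge1/R$. For Boolean $f$, Proposition~\ref{prop:random} gives
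\begin{equation}\label{eq:size}
\E\frac{|Y|}{|V|}=\E_{a\in V}\PP[a\in Y]\ge\gamma,
\end{equation}
so some outcome has $R\le1/\gamma$.

For general cubic $f$, let $U$ be a maximal subspace on which $\sigma$ vanishes. It contains the kernel of $\sigma$, so its $\sigma$-orthogonal complement has dimension
\[
\dim U^\perp=2k-\rank\sigma-\dim U.
\]
The map $v\mapsto\sigma(v,v)$ is linear and vanishes on $U$. By maximality it is nonzero on all of $U^\perp\setminus U$, so $\dim U^\perp\le\dim U+1$. Hence $U$ has codimension at most $(\rank\sigma+1)/2$. By Lemma~\ref{lem:sigma}, its index is at most $\sqrt2/\gamma$.

For independent uniform $y,y'\in V$, put $Q=K_V(y)\cap K_V(y')$. Then $\PP[a\in Q]=4^{-r(a)}$ for every $a$, and so
\[
\E_{a\in U}4^{-r_U(a)}\ge\E_{a\in U}4^{-r(a)}=\E\frac{|U\cap Q|}{|U|}\ge\E\frac{|Q|}{|V|}=\gamma.
\]
The form $\tau|_U$ is alternating, so Proposition~\ref{prop:random} applies with $U$ as the ambient space. As in \eqref{eq:size}, it gives a subspace $Y$ of index at most $1/\gamma$ in $U$ on which $\tau$ vanishes. Its index in $V$ is at most $\sqrt2/\gamma^2$. The upper bound on $\FS$ is Lemma~\ref{lem:upper}.
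\end{proof}

This proof is constructive. Given $f$, one run of the procedure takes expected polynomial time. With probability at least $\gamma/2$, it returns a subspace whose index is at most twice the bound in Theorem~\ref{thm:rank}.

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

We take a random cubic polynomial. Ben-Eliezer, Hod \& Lovett \cite{BHL} showed that such a polynomial has correlation $2^{-\Omega(n)}$ with every quadratic, but we need the sharp constant in the exponent. We obtain it from a high moment, estimated by a container argument in the style of Kleitman \& Winston \cite{KW}.

Throughout, $n$ is large and
\[
N=2\big\lceil n\sqrt{\log n}\,\big\rceil,\qquad s=\lceil2\log N\rceil,\qquad h=\big\lfloor\tfrac12\log n\big\rfloor.
\]
Call a sequence of points $x_1,x_2,\dots$ in $\F_2^k$ \emph{balanced} if $\sum_jP(x_j)=0$ for every polynomial $P:\F_2^k\to\F_2$ of degree at most three.

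\begin{lemma}\label{lem:count}
For $k\le n$, there are at most $2^{kN/2+O(n^2)}$ balanced sequences of length $N$ in $\F_2^k$.
\end{lemma}

\begin{proof}
We first count the balanced sequences of $M\le N$ \emph{distinct} points. Use the points as the columns of a $k\times M$ matrix, and let $C\subseteq\F_2^M$ be its row space. Write $u*v$ for the coordinatewise product. Since the sequence is balanced, $(u*v)\cdot w=0$ for all $u,v,w\in C$.

A random element of $C$ takes different values at two given coordinates with probability $1/2$. As $\binom M22^{-s}<1$, there is a subspace $E\subseteq C$, spanned by $s$ vectors, that separates all pairs of coordinates.

Next we construct a subspace $D$, starting from $D=0$. While some $v\in C$ has $\dim(D+v*E)\ge\dim D+h$, replace $D$ by $D+v*E$. There are at most $M/h$ rounds. The final pair $(E,D)$ is thus determined by $s+\lfloor M/h\rfloor$ vectors in $\F_2^M$, so it takes at most $2^{M(s+M/h)}=2^{O(n^2)}$ values.

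Every $v\in C$ is orthogonal to $D$. By the stopping rule, $\{c\in E:v*c\in D\}$ has codimension less than $h$ in $E$. Hence $v$ lies in one of the subspaces
\[
S(E')=\{v\in\F_2^M:\ v\perp D,\ v*E'\subseteq D\},
\]
where $E'$ ranges over the at most $2^{sh}$ subspaces of $E$ of codimension less than $h$.

We now bound the dimension of $S(E')$. For $v,w\in S(E')$ and $c\in E'$ we have $\sum_jc_jv_jw_j=0$. The coordinates on which all of $E'$ vanishes give distinct linear functionals on $E/E'$, so there are at most $2^h$ of them. Over a sufficiently large extension field, some linear combination $c$ of elements of $E'$ is nonzero on every other coordinate. The bilinear form $\sum_jc_jv_jw_j$ then has rank at least $M-2^h$, and it vanishes on the span of $S(E')$ over that field. A form of rank $\rho$ on an $M$-dimensional space can vanish only on subspaces of dimension at most $M-\rho/2$. Therefore
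\[
\dim S(E')\le\frac{M+2^h}{2}.
\]

Given $(E,D)$, each of the $k$ rows has at most $2^{sh+(M+2^h)/2}$ possible values. Since $k(sh+2^h)=O(n^{3/2})$, there are at most $2^{kM/2+O(n^2)}$ balanced sequences of $M$ distinct points.

In a general balanced sequence of length $N$, remove pairs of equal points until $M$ distinct points remain. The remaining sequence is still balanced. There are at most $N^N=2^{O(n^2)}$ choices for the paired positions, and $2^{k(N-M)/2}$ choices for the points in those positions. Multiplying these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Let $f=P/2$, where $P:\F_2^n\to\F_2$ is a uniformly random polynomial of degree at most three. If a stabilizer state $\ket S$ is supported on an affine subspace $u+H$ of dimension $k$, then
\[
\langle S|f\rangle=2^{-(n+k)/2}\sum_{x\in u+H}c_x(-1)^{P(x)},\qquad|c_x|=1.
\]
The restriction of $P$ to $u+H\cong\F_2^k$ is again a uniformly random polynomial of degree at most three. Thus $\E(-1)^{P(x_1)+\dots+P(x_N)}$ equals one for balanced sequences and zero for all others. Expanding the $N$-th moment and applying Lemma~\ref{lem:count}, we find
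\[
\E|\langle S|f\rangle|^N\le2^{-(n+k)N/2}\,2^{kN/2+O(n^2)}=2^{-nN/2+O(n^2)}.
\]
There are $2^{O(n^2)}$ stabilizer states up to phase, since each is specified by $n$ signed Pauli operators. Summing over them gives $\E\,\FS(f)^{N/2}\le2^{-nN/2+O(n^2)}$. Some $f$ therefore has
\[
\FS(f)\le2^{-n+O(n^2/N)}=2^{-n+O(n/\sqrt{\log n})}.\qedhere
\]
\end{proof}

\end{document}
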